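# A Design-Free Feasibility Analysis of Hard Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard support vector regression fits $n$ noisy responses within a tolerance $\epsilon$ using $p$ features. For independent Gaussian features, Sifaou, Kammoun and Alouini found the exact ratio $\delta_\star$ of samples to features at which this becomes impossible. We ask how far any other choice of features can raise this threshold. For symmetric unimodal noise, we prove that their formula, with its Gaussian variable replaced by a random sign, bounds the threshold of every design that is independent of the noise. Consequently, under log-concave noise, no design improves on Gaussian features by more than a factor $4/e<1.48$. Under arbitrary symmetric noise of finite variance the improvement is at most of order $\log\delta_\star$, and we construct designs that attain this order. Under Student noise with ten degrees of freedom, Gaussian features combined with one categorical variable already gain a factor above $6.8$ for wide tubes. The main bound rests on an exact finite-sample identity: the feasibility probability is unchanged if the samples outside the tube must be interpolated and all others are constrained to centered intervals.

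## I. Introduction

**Motivation.** Hard support vector regression (H-SVR) requires every training residual to lie in $[-\epsilon,\epsilon]$. Its feasibility threshold plays the role that the interpolation threshold plays for least squares. For independent standard Gaussian features and symmetric noise $\xi$, Sifaou, Kammoun and Alouini [1] located it at $n/p=\delta_\star$, where
$$
\frac1{\delta_\star}=\inf_{t\ge0}\mathbb E\big(|G+t\xi|-t\epsilon\big)_+^2 \tag{1}
$$
and $G\sim\mathcal N(0,1)$ is independent of $\xi$. They observed that the signal does not enter this formula.

Feasibility is thus a question about how well a $p$-dimensional subspace can approximate pure noise. It makes sense for any features, whether discrete, dependent across samples, or built for the purpose. We ask: *is $\delta_\star$ a limitation of Gaussian features, or of all features?*

In classification the answer is classical. By Cover's theorem [2], no design separates random labels beyond $n/p=2$, and Gaussian features reach this value. In regression the sizes of the fitted values matter as well as their signs, and we find that the answer depends on the tails of the noise.

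**Contributions.** Let $\delta_{\max}$ be the largest threshold attainable by any design.

1. For unimodal noise and every $n$, $p$ and design, we show that H-SVR has exactly the same feasibility probability as a problem made of interpolation constraints and centered intervals (Theorem 1).
2. We deduce that $\delta_{\max}\le\delta_\circ$, where $\delta_\circ$ is obtained from (1) by replacing $G$ with a random sign. Without unimodality, $\delta_{\max}\le2\delta_\circ$ (Theorem 2).
3. We prove that $\delta_{\max}\le(4/e)\delta_\star$ for log-concave noise, and that $\delta_{\max}\le C\delta_\star\log(e\delta_\star)$ in general (Theorem 3).
4. We show that the logarithm cannot be removed (Theorem 4). Gaussian features are also suboptimal for wide tubes under the Student noise considered in [1], whenever it has more than four degrees of freedom (Theorem 5).

**Related works.** Canatar and Chung [3] studied the SVR transition by the replica method for Gaussian features with general covariance, and used it to measure the capacity of neural representations. Universality theorems such as [4] transfer Gaussian phase transitions to matrices with independent entries. These results concern particular ensembles and give no bound over all designs.

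Optimizing the subspace is a problem about average and probabilistic widths; see Maiorov [5], Malykhin and Ryutin [6] and, for linear widths, Ling and Wang [7]. The estimates we know from this literature determine widths up to constant factors. For Gaussian noise, a constant factor in $\epsilon$ changes $\delta_\star$ by a power, so they do not compare thresholds at the precision sought here.

The closest result in spirit is due to Mourtada [8], who used leverage scores and convexity to show that Gaussian designs are nearly the most favorable for least squares. We use that idea in the proof of Theorem 2, together with Lawson's weighted least squares bound for Chebyshev approximation [9]. Theorem 1 supplies the problem to which we apply them. The design of Theorem 4 combines DeVore's incoherent vectors [10] with cuckoo hashing [11].

## II. Problem formulation

The observations are
$$
y_i=\boldsymbol\beta_\star^T\mathbf x_i+\xi_i,\qquad i=1,\dots,n,
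$$
with design $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{p\times n}$. The H-SVR estimator is
$$
\hat{\mathbf w}_H=\arg\min_{\mathbf w}\ \tfrac12\|\mathbf w\|^2\quad\text{s.t.}\quad|y_i-\mathbf w^T\mathbf x_i|\le\epsilon,\quad i=1,\dots,n .
$$
Let $L=\{\mathbf X^T\mathbf w:\mathbf w\in\mathbb R^p\}$. The problem is feasible exactly when $L$ meets the box
$$
\mathcal B=\prod_{i=1}^n[\xi_i-\epsilon,\xi_i+\epsilon].
$$

**Optimal threshold.** Define
$$
P_{n,p}=\sup_{\dim L\le p}\mathbb P[L\cap\mathcal B\ne\emptyset],\qquad
\delta_{\max}=\sup\big\{\delta>0:\ P_{n,\lfloor n/\delta\rfloor}\to1\big\}.
$$
By conditioning, $P_{n,p}$ also bounds the feasibility probability of any random design independent of the noise. Theorem 1 of [1] states that, for independent standard Gaussian features and $n/p\to\delta$, H-SVR is asymptotically feasible if $\delta<\delta_\star$ and infeasible if $\delta>\delta_\star$. Hence $\delta_{\max}\ge\delta_\star$.

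## III. Main results

**Assumption 1.** The following conditions hold throughout.

- The $\xi_i$ are independent copies of a symmetric variable $\xi$ with finite variance, and are independent of the design.
- The tolerance satisfies $\epsilon>0$ and $\zeta:=\mathbb E(|\xi|-\epsilon)_+^2>0$.

If $\zeta=0$, then $\boldsymbol\beta_\star$ is always feasible. We call the noise *unimodal* if, apart from a possible atom at zero, it has a density that is nonincreasing on $(0,\infty)$. Gaussian, Laplace, uniform and Student noises are unimodal.

### A. An exactly equivalent problem

For unimodal noise, let $(Z,T)$ be a random pair with $T\ge0$, $ZT=0$, and
$$
Z\overset d=\operatorname{sign}(\xi)(|\xi|-\epsilon)_+,\qquad
\mathbb P[T\ge x]=\mathbb P[|\xi-x|\le\epsilon]\quad(x>0). \tag{2}
$$
Appendix B shows that this pair exists. With probability $\mathbb P[|\xi|>\epsilon]$, the interval $[Z-T,Z+T]$ is a single point. Otherwise it is centered at zero.

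**Theorem 1 (Equivalent constraints).** *Suppose the noise is unimodal. Let $(Z_i,T_i)$ be independent copies of $(Z,T)$, and put $\mathcal B'=\prod_{i=1}^n[Z_i-T_i,Z_i+T_i]$. For every $n$ and every closed convex set $\mathcal C\subset\mathbb R^n$,*
$$
\mathbb P[\mathcal C\cap\mathcal B\ne\emptyset]=\mathbb P[\mathcal C\cap\mathcal B'\ne\emptyset].
$$

**Remark 1 (The law of the optimal cost is also preserved).** The choice $\mathcal C=L$ gives the feasibility probability. The choice $\mathcal C=\{\mathbf X^T(\mathbf w-\boldsymbol\beta_\star):\|\mathbf w\|\le R\}$ shows that the whole distribution of $\|\hat{\mathbf w}_H\|$ is the same in the two problems.

### B. A bound for all designs

Define $\delta_\circ$ by
$$
\frac1{\delta_\circ}=\inf_{t\ge0}\mathbb E\big(|1+t\xi|-t\epsilon\big)_+^2 . \tag{3}
$$
Since $\xi$ is symmetric, this is (1) with a random sign in place of $G$.

**Theorem 2 (Infeasibility for every design).** *Let $\delta>\delta_\circ$ if the noise is unimodal, and $\delta>2\delta_\circ$ otherwise. There is $c>0$, depending only on $\delta$, $\epsilon$ and the noise law, such that*
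$$
P_{n,p}\le4e^{-cn}\qquad\text{whenever }n\ge\delta p .
$$
*In particular, $\delta_{\max}\le\delta_\circ$ for unimodal noise, and $\delta_{\max}\le2\delta_\circ$ in general.*

**Remark 2 (The linear model is not needed).** If $y_i=m_i+\xi_i$ for any mean vector $\mathbf m$ such that $(\mathbf X,\mathbf m)$ is independent of the noise, append $\mathbf m$ as an extra feature. Theorem 2 then applies with $p+1$ in place of $p$. It therefore covers misspecified models, random features and pretrained representations. It does not cover features fitted to the same noisy responses.

**Theorem 3 (Near optimality of Gaussian features).**

*(i) If the noise has a log-concave density, then for every $\epsilon$,*
$$
\delta_\star\le\delta_{\max}\le\delta_\circ\le\frac4e\,\delta_\star .
$$

*(ii) For every noise law, $\delta_\circ\le\delta_\star\big(1+\sqrt{2\log\delta_\circ}\big)^2$. Hence $\delta_{\max}\le C\delta_\star\log(e\delta_\star)$ for an absolute constant $C$.*

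*(iii) If $\xi\sim\mathcal N(0,1)$, then both $\delta_\star$ and $\delta_{\max}$ equal $1+\frac2\pi\epsilon^2+O(\epsilon^4)$ as $\epsilon\to0$.*

**Remark 3 (The cost of not designing the features).** Consider log-concave noise in the proportional regime. Any tolerance reached by the best subspace of dimension $p$ is also reached by a uniformly random subspace of dimension $1.48p$.

### C. Impulsive noise

Without log-concavity, Gaussian features can be far from optimal. The designs below depend on the noise law but not on its realization.

**Theorem 4 (The logarithmic gain is attained).** *Let $q$ be a sufficiently large prime. Let $\xi$ be uniform on $[-q\epsilon/4,q\epsilon/4]$ with probability $1/(50q^3)$, and zero otherwise. Then, for an absolute constant $C$,*
$$
\frac q2\le\delta_{\max}\le\delta_\circ\le Cq,\qquad \delta_\star\le\frac{Cq}{\log q}.
$$

For these laws, (3) gives the order of the optimal threshold and (1) does not. Together with Theorem 3(ii), this shows that the largest possible ratio $\delta_{\max}/\delta_\star$ grows like $\log\delta_\star$.

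**Theorem 5 (Power tails).** *Suppose the noise is unimodal and $\mathbb P[|\xi|>x]\sim c_1x^{-d}$, with $c_1>0$ and $d>4$. Then*
$$
\liminf_{\epsilon\to\infty}\frac{\delta_{\max}}{\delta_\star}\ \ge\ \frac{16}{d^2}\Big(2-\frac4d\Big)^{d-2}>1 .
$$
*This gain is achieved by Gaussian features together with the indicators of one partition of the samples, each indicator being counted in $p$.*

**Remark 4 (Student noise).** The impulsive noise of [1] is Student noise with $d$ degrees of freedom. For $d=10$, one of the values used there, the gain is at least $6.87$. This is a limit for wide tubes, and the error terms in our proof decay only logarithmically in $\epsilon$.

## IV. Numerical illustration

A natural baseline comes from Cover's theorem. A feasible $\mathbf w$ must give $\mathbf x_i^T(\mathbf w-\boldsymbol\beta_\star)$ the sign of $\xi_i$ whenever $|\xi_i|>\epsilon$, so $\delta_{\max}\le2/\mathbb P[|\xi|>\epsilon]$. The table compares this with (1) and (3) for standard Gaussian noise. Its entries are rounded evaluations of the formulas and are not used in the proofs.

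| $\epsilon$ | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|
| Gaussian features, $\delta_\star$ | 1.17 | 1.85 | 3.85 | 10.4 |
| Bound for all designs, $\delta_\circ$ | 1.25 | 2.16 | 4.78 | 13.4 |
| Baseline from Cover's theorem | 3.24 | 6.30 | 15.0 | 44.0 |

When the tolerance equals the noise standard deviation, no design fits more than about 17% more samples than Gaussian features.

## V. Conclusion

Under log-concave noise, the Gaussian threshold of [1] is within a factor $4/e$ of a limit that holds for all features. Under impulsive noise it can be exceeded by a logarithmic factor, and by no more. We do not claim that $4/e$ is optimal. In particular, we have not determined whether $\delta_{\max}=\delta_\star$ for Gaussian noise.

## Appendix A. Probabilistic tools

We use three published results.

**Bounded differences [12].** Let $F$ be a function of $n$ independent variables. If changing one variable changes $F$ by at most $b$, then each of $\mathbb P[F-\mathbb EF\ge u]$ and $\mathbb P[F-\mathbb EF\le-u]$ is at most $\exp(-2u^2/(nb^2))$.

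**Hanson–Wright inequality [13].** Let $\mathbf S\in\mathbb R^n$ have independent uniform signs, and let $\mathbf M$ have operator norm at most $b$. For an absolute $c_0>0$ and all $\gamma>0$,
$$
\mathbb P\big[|\mathbf S^T\mathbf M\mathbf S-\operatorname{tr}\mathbf M|\ge\gamma n\big]\le2\exp\big(-c_0n\min\{\gamma^2/b^2,\gamma/b\}\big).
$$

**Approximate kinematic formula [14, Theorem I].** Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone, $\mathbf g\sim\mathcal N(0,\mathbf I_n)$ and $\eta\in(0,1)$. If
$$
p\ge\mathbb E\operatorname{dist}(\mathbf g,\mathcal K)^2+\sqrt{8n\log(4/\eta)},
$$
then a uniformly random $p$-dimensional subspace contains a nonzero point of $\mathcal K$ with probability at least $1-\eta$.

## Appendix B. Proof of Theorem 1 and Theorem 2

### A. Preliminaries

**A scalar function.** Put
$$
A(h)=\mathbb E\operatorname{dist}\big(h,[\xi-\epsilon,\xi+\epsilon]\big)^2=\mathbb E(h-\xi-\epsilon)_+^2+\mathbb E(\xi-\epsilon-h)_+^2 . \tag{4}
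$$
This function is even and convex, and $\sqrt A$ is 1-Lipschitz. Also $A(0)=\zeta$ and $A(h)/h^2\to1$ as $h\to\infty$. Substituting $t=1/r$ in (1) and (3) gives
$$
\frac1{\delta_\star}=\inf_{r>0}\frac{\mathbb EA(rG)}{r^2},\qquad\frac1{\delta_\circ}=\inf_{r>0}\frac{A(r)}{r^2}. \tag{5}
$$
Since $A(h)\ge h^2/\delta_\circ$ for all $h$, we have $1\le\delta_\star\le\delta_\circ<\infty$.

**Decoupling the endpoints.** The next lemma shows that the dependence between the two ends of each constraint is irrelevant.

**Lemma 6.** *Let $I_1,\dots,I_n$ be independent copies of a random nonempty compact interval $[V,U]$, and let $I_1',\dots,I_n'$ be independent copies of another such interval $[V',U']$. Suppose that for all $x$,*
$$
\mathbb P[U'<x]\le\mathbb P[U<x],\qquad\mathbb P[V'>x]\le\mathbb P[V>x].
$$
*Then every closed convex $\mathcal C\subset\mathbb R^n$ satisfies*
$$
\mathbb P\Big[\mathcal C\cap\prod_iI_i\ne\emptyset\Big]\le\mathbb P\Big[\mathcal C\cap\prod_iI_i'\ne\emptyset\Big].
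$$
*Equality holds if $U\overset d=U'$ and $V\overset d=V'$.*

*Proof.* Replace the intervals one at a time. At step $i$, condition on all the other intervals. Let $J$ be the set of $i$th coordinates of the points of $\mathcal C$ that satisfy the other $n-1$ constraints. The set $J$ is convex, and it is closed because the other intervals are compact.

If $J$ is empty, both conditional probabilities are zero. Otherwise,
$$
\mathbf 1\{J\cap[V,U]\ne\emptyset\}=1-\mathbf 1\{U<\inf J\}-\mathbf 1\{V>\sup J\},
$$
because the two events on the right are disjoint. The expectation of the right side cannot decrease when $(V,U)$ is replaced by $(V',U')$. The equality case follows by exchanging the two laws. ∎

### B. Proof of Theorem 1

Let $f$ be the density of the continuous part of the noise. Its contribution to $\mathbb P[|\xi-x|\le\epsilon]$ has derivative $f(x+\epsilon)-f(|x-\epsilon|)\le0$ for almost every $x>0$. An atom at zero contributes a multiple of $\mathbf 1\{x\le\epsilon\}$.

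Thus $x\mapsto\mathbb P[|\xi-x|\le\epsilon]$ is left-continuous and nonincreasing on $(0,\infty)$, with limits $\mathbb P[|\xi|\le\epsilon]=\mathbb P[Z=0]$ at zero and $0$ at infinity. We may therefore define $T$ to have the tail (2) on the event $\{Z=0\}$, and to vanish elsewhere. The resulting pair satisfies $(Z,T)\overset d=(-Z,T)$.

For $x>0$,
$$
\mathbb P[Z+T\ge x]=\mathbb P[\xi\ge x+\epsilon]+\mathbb P[|\xi-x|\le\epsilon]=\mathbb P[\xi+\epsilon\ge x].
$$
For $x\le0$, we have $\mathbb P[Z+T<x]=\mathbb P[Z<x]=\mathbb P[\xi+\epsilon<x]$. Hence $Z+T\overset d=\xi+\epsilon$, and by symmetry $Z-T\overset d=\xi-\epsilon$. Lemma 6 proves the theorem. ∎

We record a consequence. Expression (4) depends only on the laws of the two endpoints, so it can be evaluated on $[Z-T,Z+T]$. Moreover, $\mathbb ET=\mathbb E(Z+T)=\epsilon$. For unimodal noise, Jensen's inequality then gives
$$
A(h)=\mathbb EZ^2+\mathbb E(|h|-T)_+^2\ \ge\ \zeta+(|h|-\epsilon)_+^2 . \tag{6}
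$$

### C. Proof of Theorem 2

We first treat general systems of points and centered intervals.

**Lemma 7.** *Let $(Z,T)$ satisfy $T\ge0$, $ZT=0$, $(Z,T)\overset d=(-Z,T)$, $\mathbb P[T>0]>0$ and $0<\mathbb EZ^2<\infty$. Put*
$$
\kappa=\inf_{t\ge0}\big\{t^2\,\mathbb EZ^2+\mathbb E(1-tT)_+^2\big\}.
$$
*For every $\kappa'<\kappa$ there is $c>0$ such that, for independent copies $(Z_i,T_i)$ and every subspace $L\subset\mathbb R^n$ with $\dim L\le\kappa'n$,*
$$
\mathbb P\Big[L\cap\prod_i[Z_i-T_i,Z_i+T_i]\ne\emptyset\Big]\le4e^{-cn}.
$$

*Proof.* **Truncation and scaling.** Let $\chi=\mathbf 1\{|Z|\le B\}$, with $B$ large enough that $\mathbb E[\chi Z^2]>0$, and put
$$
F_B(t)=t^2\,\mathbb E[\chi Z^2]+\mathbb E[\chi(1-tT)_+^2].
$$
This function is convex, is differentiable for $t>0$, and tends to infinity. Its right derivative at zero is $-2\mathbb ET<0$. It therefore has a minimizer $t_B>0$.

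Since $t_B^2\,\mathbb E[\chi Z^2]\le F_B(0)\le1$, the minimizers stay bounded as $B\to\infty$. The functions $F_B$ converge uniformly on bounded sets to the function defining $\kappa$, so $F_B(t_B)\to\kappa$. Fix $B$ such that $\Delta:=F_B(t_B)-\kappa'>0$. Multiplying $Z$, $T$ and $B$ by $t_B$ does not affect feasibility, so we may assume $t_B=1$.

Let $a=\chi(1-T)_+\in[0,1]$. The equations $F_B'(1)=0$ and $F_B(1)=\kappa'+\Delta$ become
$$
v:=\mathbb E[\chi Z^2]=\mathbb E[a(1-a)],\qquad\mathbb Ea=\kappa'+\Delta. \tag{7}
$$

**A weighted least squares problem.** Set $\lambda=\Delta/2$ and
$$
\omega_i=\frac{a_i}{1-a_i+\lambda a_i},\qquad Q=\min_{\boldsymbol\mu\in L}\sum_i\omega_i(\mu_i-Z_i)^2 .
$$
If $a_i>0$, then $T_i=1-a_i$. Feasibility therefore implies
$$
Q\le\sum_i\omega_iT_i^2\le\sum_ia_i(1-a_i). \tag{8}
$$
If $Z_i\neq0$, then $a_i=\chi_i$. Hence $\omega_iZ_i^2=\chi_iZ_i^2/\lambda\le b$, where $b=B^2/\lambda$.

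Let $\mathbf D=\operatorname{diag}(\omega_i)$, let $\mathbf H$ be the orthogonal projection onto $\mathbf D^{1/2}L$, and put $h_i=\mathbf H_{ii}$. Then
$$
Q=\|(\mathbf I-\mathbf H)\mathbf D^{1/2}\mathbf Z\|^2,\qquad\sum_ih_i\le\kappa'n .
$$
Write $Z_i=S_i|Z_i|$, with uniform signs independent of all the pairs $(|Z_j|,T_j)$. Given these pairs, $Q$ is a quadratic form in $\mathbf S$ with operator norm at most $b$ and trace
$$
\bar Q=\sum_i\omega_iZ_i^2(1-h_i).
$$

**Leaving one sample out.** Define
$$
\tau_i=\inf\Big\{\sum_{j\ne i}\omega_j\mu_j^2:\ \boldsymbol\mu\in L,\ \mu_i=1\Big\},\qquad s_i=\frac{\tau_i}{1+\lambda\tau_i},
$$
with $\tau_i=\infty$ and $s_i=1/\lambda$ if the set is empty. The variable $s_i$ is bounded and independent of $(Z_i,T_i)$.

The leverage $h_i$ is the largest squared $i$th coordinate of a vector of norm at most one in $\mathbf D^{1/2}L$. For $a_i>0$, this gives
$$
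h_i=\frac{\omega_i}{\omega_i+\tau_i}=(1-\lambda s_i)\,\frac{a_i}{a_i+(1-a_i)s_i}. \tag{9}
$$
The last fraction is at most one. Using also $1/x\ge2-x$ for $x>0$, we obtain
$$
h_i\ge a_i+a_i(1-a_i)(1-s_i)-\lambda s_i .
$$
This inequality holds for $a_i=0$ too, since then $h_i=0$. Take expectations, use independence and (7), and average over $i$. With $\bar s=n^{-1}\sum_i\mathbb Es_i$, the result is
$$
\kappa'\ge\kappa'+\Delta+v-(v+\lambda)\bar s,\qquad\text{that is,}\qquad\bar s\ge\frac{v+\Delta}{v+\Delta/2}.
$$
When $\chi_iZ_i\ne0$, we have $a_i=1$, and (9) gives $1-h_i=\lambda s_i$. Thus $\bar Q=\sum_i\chi_iZ_i^2s_i$. By independence again,
$$
\mathbb E\bar Q=nv\bar s\ge n(v+3\gamma),\qquad\gamma:=\frac{v\Delta}{3(2v+\Delta)}>0. \tag{10}
$$

**Concentration.** Let $h_j^{(i)}$ and $\bar Q^{(i)}$ be the values obtained by setting $\omega_i=0$. This operation cannot increase any $\tau_j$, so $h_j^{(i)}\ge h_j$ for $j\ne i$. It also cannot increase the rank of $\mathbf H$, so $\sum_{j\ne i}(h_j^{(i)}-h_j)\le h_i$. Therefore
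$$
0\le\bar Q-\bar Q^{(i)}=\omega_iZ_i^2(1-h_i)+\sum_{j\ne i}\omega_jZ_j^2\big(h_j^{(i)}-h_j\big)\le b .
$$
As $\bar Q^{(i)}$ does not depend on sample $i$, the function $\bar Q$ has differences bounded by $b$.

By (8) and (10), feasibility implies at least one of the events
$$
\sum_ia_i(1-a_i)\ge n(v+\gamma),\qquad\bar Q\le\mathbb E\bar Q-\gamma n,\qquad Q\le\bar Q-\gamma n .
$$
The bounded differences inequality bounds the probabilities of the first two by $e^{-2\gamma^2n}$ and $e^{-2\gamma^2n/b^2}$. The Hanson–Wright inequality, applied conditionally, bounds the third. None of the constants depends on $n$ or $L$. ∎

**Unimodal noise.** For the pair (2), equations (5) and (6) give $\kappa=1/\delta_\circ$. Apply Theorem 1 and then Lemma 7 with $\kappa'=1/\delta$.

**General noise.** Let $U=\xi+\epsilon$, let $S$ be an independent uniform sign, and now take $T=U_+$ and $Z=S(-U)_+$. This pair satisfies the conditions of Lemma 7.

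We have $Z+T\ge U$, and symmetry gives the corresponding comparison in law for the lower endpoints. By Lemma 6, replacing the H-SVR constraints by $[Z_i-T_i,Z_i+T_i]$ cannot reduce the feasibility probability.

For $h\ge0$, (4) reads $A(h)=\mathbb E[(h-U)_+^2+(-U-h)_+^2]$. The integrand equals $(h-T)_+^2$ when $U\ge0$, and is at most $2(h^2+Z^2)$ when $U<0$. Thus
$$
A(h)\le2\big[\mathbb EZ^2+\mathbb E(h-T)_+^2\big],
$$
so $\kappa\ge1/(2\delta_\circ)$. Lemma 7 completes the proof. ∎

## Appendix C. Comparison with Gaussian features: Proof of Theorem 3

**Proof of (i).** A symmetric log-concave density is unimodal, so only the last inequality remains to be proved. Put $\Psi(r)=\mathbb E(\xi-\epsilon+r)_+^2$, so that $A(r)=\Psi(r)+\Psi(-r)$. The function $\Psi$ is a convolution of log-concave functions, and is therefore log-concave [15].

The convex function $t\mapsto\mathbb E(1+t(\xi-\epsilon))_+^2$ has derivative $-2\epsilon$ at zero and tends to infinity as $t\to\infty$. Hence $\Psi(r)/r^2$ attains its minimum $k$ over $r>0$ at some $r_0$, and $0<k\le1/\delta_\circ$. At this point $(\log\Psi)'(r_0)=2/r_0$. Log-concavity gives
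$$
\Psi(r)\le k\,r_0^2\exp(2r/r_0-2)\qquad\text{for all }r\in\mathbb R .
$$
By (5), for every $r>0$,
$$
\frac1{\delta_\star}\le\frac{2\,\mathbb E\Psi(rG)}{r^2}\le\frac{2k\,r_0^2}{r^2}\exp\Big(\frac{2r^2}{r_0^2}-2\Big).
$$
The choice $r^2=r_0^2/2$ yields $1/\delta_\star\le4k/e\le4/(e\delta_\circ)$.

**Proof of (ii).** The function $\sqrt A$ is 1-Lipschitz and nondecreasing in $|h|$. Hence $\sqrt{A(h)}\le\sqrt{A(r)}+(|h|-r)_+$ for $r>0$. Take $h=rG/u$ with $u>0$. Minkowski's inequality, (5) and Lemma 8(a) give
$$
\delta_\star^{-1/2}\le u\,\frac{\sqrt{A(r)}}r+e^{-u^2/4}.
$$
Take the infimum over $r$ and let $u^2\to2\log\delta_\circ$. This proves the first assertion.

For $x\ge1$, we have $(1+\sqrt{2\log x})^2\le3\log(ex)\le6\sqrt x$. Thus $\delta_\circ\le36\delta_\star^2$, and then $\delta_\circ\le3\delta_\star\log(36e\delta_\star^2)$. Theorem 2 gives the second assertion.

**Proof of (iii).** Enlarge $L$ if necessary so that $\dim L=p<n$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $L^\perp$. If $\boldsymbol\mu\in L\cap\mathcal B$, then
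$$
\|\boldsymbol\Pi\boldsymbol\xi\|^2=\langle\boldsymbol\Pi\boldsymbol\xi,\boldsymbol\xi-\boldsymbol\mu\rangle\le\epsilon\|\boldsymbol\Pi\boldsymbol\xi\|_1 .
$$
The left side has mean $n-p$ and variance $2(n-p)$. On the right,
$$
\mathbb E\|\boldsymbol\Pi\boldsymbol\xi\|_1=\sqrt{2/\pi}\sum_i\sqrt{\boldsymbol\Pi_{ii}}\le\sqrt{2n(n-p)/\pi},
$$
and the variance is at most $n$ by the Gaussian Poincaré inequality. Chebyshev's inequality gives $1-1/\delta_{\max}\le2\epsilon^2/\pi$.

Conversely, dropping the positive part in (1) gives
$$
\frac1{\delta_\star}\le\inf_{t\ge0}\Big\{1+t^2(1+\epsilon^2)-2\sqrt{2/\pi}\,t\epsilon\Big\}=1-\frac{2\epsilon^2}{\pi(1+\epsilon^2)}.
$$
Since $\delta_\star\le\delta_{\max}$, both expansions follow. ∎

## Appendix D. Designs for impulsive noise: Proof of Theorem 4 and Theorem 5

Both designs use groups of a size $m$ that does not depend on $n$. We may assume that $m$ divides $n$, by building the design for the next multiple of $m$ and discarding the extra samples. Throughout, $z=\zeta/\epsilon^2$.

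### A. Proof of Theorem 4

**The upper bounds.** The noise is unimodal. With $M=q\epsilon/4$,
$$
z=\frac1{50q^3}\cdot\frac{(M-\epsilon)^3}{3M\epsilon^2}\sim\frac1{2400\,q}.
$$
Theorem 2 and Lemma 8(b) give all the stated upper bounds.

**The design.** Each of the $m=q^3$ polynomials of degree at most two over $\mathbb F_q$ has a graph in $\mathbb F_q^2$. Divide the indicators of these graphs by $\sqrt q$. This gives $m$ unit vectors in $\mathbb R^{q^2}$ whose pairwise inner products lie in $[0,2/q]$, since two distinct graphs share at most two points [10].

Draw two independent uniform partitions of the samples into $K=n/m$ groups of size $m$. In each of the $2K$ groups $g$, assign the $m$ vectors bijectively to its members, and write $\mathbf v_{g,i}$ for the vector of sample $i$.

Each group has its own block of $q^2$ features. The block $g$ of $\mathbf x_i$ is $\mathbf v_{g,i}$ if $i\in g$, and zero otherwise. Thus $p=2Kq^2=2n/q$.

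**Matching outliers to groups.** Call $i$ an outlier if $\xi_i\ne0$. The number $k$ of outliers is binomial with mean $K/50$, so $k\le K/40$ with probability tending to one. Condition on such a set of outliers. We claim that, with probability tending to one, each outlier can be matched to one of its two groups without using any group twice.

By Hall's theorem, failure requires some $s$ outliers whose groups number at most $s-1$. Fix $s$ outliers and reveal their $2s$ group labels in turn. Each label repeats an earlier one with conditional probability at most $sm/(n-s)\le2s/K$, and at least $s+1$ repeats are needed. The failure probability is thus at most
$$
\sum_{s=1}^k\binom ks4^s\Big(\frac{2s}K\Big)^{s+1}\le\frac2K\sum_{s\ge1}s\Big(\frac{8e}{40}\Big)^s\longrightarrow0 .
$$

**The fit.** Set the block $g$ of $\mathbf w-\boldsymbol\beta_\star$ equal to $\xi_j\mathbf v_{g,j}$ if $g$ is matched to outlier $j$, and to zero if $g$ is unmatched.

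Then $\mathbf x_i^T(\mathbf w-\boldsymbol\beta_\star)$ is a sum of two terms. If $i$ is an outlier, its matched group contributes exactly $\xi_i$. Every other term has absolute value at most $2M/q=\epsilon/2$. All residuals therefore lie in $[-\epsilon,\epsilon]$, and $\delta_{\max}\ge q/2$. ∎

### B. Proof of Theorem 5

Integrating the tail shows that $\mathbb E(|\xi|-x)_+^2\sim c_2x^{2-d}$ for some $c_2>0$. Hence $z\sim c_2\epsilon^{-d}$ as $\epsilon\to\infty$. Fix $\theta,\alpha>0$ with $\theta+\alpha<1$, and set
$$
\ell=\log(1/z),\qquad m=\Big\lfloor\frac1{z\sqrt\ell}\Big\rfloor,\qquad r=\frac{(1-\theta-\alpha)\epsilon}{\sqrt{2\ell}} .
$$

**The categorical features.** Partition the samples into groups of size $m$, and use the $n/m$ group indicators as features. Call a sample large if $|\xi_i|>\alpha\epsilon$. This has probability $\rho=O(z)$.

If a group contains exactly one large sample $j$, use its indicator to subtract $\theta\epsilon\operatorname{sign}(\xi_j)$ from every noise value in that group. Leave the other groups unchanged. Denote the resulting vector by $\boldsymbol\xi'$, and put
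$$
k_\epsilon=r^{-2}\,\mathbb E(|\xi_1'+rG|-\epsilon)_+^2 .
$$

If sample 1 is not large, then $|\xi_1'|\le(\theta+\alpha)\epsilon$. By Lemma 8(a), this event contributes at most $\mathbb E(|G|-\sqrt{2\ell})_+^2\le z$ to $k_\epsilon$.

If sample 1 is large, its group contains another large sample with conditional probability at most $m\rho=o(1)$. Therefore
$$
\mathbb E(|\xi_1'|-\epsilon)_+^2\le\mathbb E\big(|\xi|-(1+\theta)\epsilon\big)_+^2+m\rho\,\zeta=\big((1+\theta)^{2-d}+o(1)\big)\zeta .
$$
Minkowski's inequality, applied on the event that sample 1 is large, now gives
$$
k_\epsilon\le z+\Big(r^{-1}\sqrt{\mathbb E(|\xi_1'|-\epsilon)_+^2}+\sqrt\rho\Big)^2\le(2+o(1))\,z\ell\,\frac{(1+\theta)^{2-d}}{(1-\theta-\alpha)^2}. \tag{11}
$$

**The Gaussian features.** Fix a large $\epsilon$ and $k'\in(k_\epsilon,1)$, and add $\lceil k'n\rceil$ independent standard Gaussian features. They span a uniformly random subspace $L_G$, independent of $\boldsymbol\xi'$. It suffices to show that $L_G$ meets $\mathcal B''=\boldsymbol\xi'+[-\epsilon,\epsilon]^n$.

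This is immediate if $\mathbf 0\in\mathcal B''$. Otherwise $\mathcal K=\mathbb R_+\mathcal B''$ is a closed convex cone, and any nonzero point of $L_G\cap\mathcal K$ can be rescaled into $L_G\cap\mathcal B''$. Since $\mathcal B''/r\subset\mathcal K$,
$$
\frac1n\mathbb E_{\mathbf g}\operatorname{dist}(\mathbf g,\mathcal K)^2\le\frac1{nr^2}\sum_i\mathbb E_G(|\xi_i'+rG|-\epsilon)_+^2 .
$$
The groups are independent and identically distributed, so the right side tends to $k_\epsilon$ in probability as $n\to\infty$. The approximate kinematic formula gives feasibility with probability tending to one. Thus $1/\delta_{\max}\le1/m+k_\epsilon$.

**Concluding.** We have $1/m=o(z\ell)$. By (11) and Lemma 8(b),
$$
\liminf_{\epsilon\to\infty}\frac{\delta_{\max}}{\delta_\star}\ge(1+\theta)^{d-2}(1-\theta-\alpha)^2 .
$$
Let $\alpha\downarrow0$ and take $\theta=1-4/d$. The function $(1+\theta)^{d-2}(1-\theta)^2$ equals one at zero and is strictly increasing on $[0,1-4/d]$, so the resulting constant exceeds one. ∎

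## Appendix E. A technical lemma

**Lemma 8.**

*(a) For $u\ge0$, $\mathbb E(|G|-u)_+^2\le e^{-u^2/2}$.*

*(b) For unimodal noise and $z=\zeta/\epsilon^2$, we have $\delta_\circ\le1+1/z$. Moreover, uniformly over such noise laws,*
$$
1/\delta_\star\ge(2-o(1))\,z\log(1/z)\qquad\text{as }z\to0 .
$$

*Proof.* (a) Let $\varphi$ be the standard normal density. The expectation equals $2\int_0^\infty x^2\varphi(u+x)\,dx$, and $\varphi(u+x)\le e^{-u^2/2}\varphi(x)$ for $x\ge0$.

(b) By the Cauchy–Schwarz inequality and (6), for $r>0$,
$$
r^2\le\big(\epsilon+(r-\epsilon)_+\big)^2\le(1+1/z)\big(\zeta+(r-\epsilon)_+^2\big)\le(1+1/z)A(r).
$$
This proves the first bound. Next, (5) and (6) with $u=\epsilon/r$ give
$$
1/\delta_\star\ge\inf_{u>0}\big\{u^2z+\mathbb E(|G|-u)_+^2\big\}.
$$
Fix $\nu\in(0,1)$ and let $u_0^2=2\nu\log(1/z)$. For $u\ge u_0$, the first term is at least $2\nu z\log(1/z)$. For $u<u_0$, the second term is at least $\mathbb P[|G|\ge u_0+1]=z^{\nu+o(1)}$, which exceeds $2z\log(1/z)$ for small $z$. Finally let $\nu\uparrow1$. ∎
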